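# MINIMAX ESTIMATION ON ELLIPSOIDS BEYOND PINSKER'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear inverse problem with Gaussian noise and quadratic loss, the solution being known to lie in an ellipsoid. The operator, the noise covariance and the ellipsoid need not commute; deconvolution with weighted noise is the model example. Linear estimators can fail to be asymptotically minimax in such problems, and we show what replaces them. Suppose that the risk decreases regularly with the noise level, for instance that it has power order. Then it is asymptotically the largest sum of two terms: a linear minimax risk, and the minimax risk of a subproblem whose dimension may grow arbitrarily slowly. For an arbitrary problem we find the sharp asymptotics at all noise levels outside a set of logarithmic density zero. In both cases polynomial estimators of arbitrarily slowly growing degree are asymptotically minimax. If the operators commute, as in Pinsker's sequence model, polynomials of a degree depending only on $\delta$ are minimax within the factor $1+\delta$, for every ellipsoid and every noise level.

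## 1. INTRODUCTION AND MAIN RESULTS

### 1.1. Introduction

Let a signal $x$ be observed through the process

$$Y(t)=\int a(t-s)x(s)\,ds+\epsilon h(t)\zeta(t),\qquad t\in R^1. \tag{1}$$

The kernel $a\in L_1$ and the weight $h\in L_2$ are known, and $\zeta$ is a centred stationary Gaussian noise, possibly white. The Fourier transform $X$ of the signal satisfies $\int B^2|X|^2\le 1$, where $\inf B>0$. The loss is the squared $L_2$ distance.

Ermakov studied the sharp asymptotics of the minimax risk in this model, under regularity conditions on all the data. He treated finite smoothness in [6]. In [7] he treated supersmooth signals whose exponential order differs from that of the kernel. His estimators are linear, as in the theorem of Pinsker [13]. The main difficulty, which he stresses, is that the spectrum is continuous and that multiplication by $h$ does not commute with convolutions.

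A general solution faces a second difficulty: linear estimators need not be asymptotically minimax. Golubev and Khasminskii [9] showed this for the Cauchy problem for the Laplace equation. What, then, is the sharp minimax risk on an ellipsoid when neither commutativity nor Pinsker's theorem is available, and which estimators attain it?

For diagonal problems, sufficient conditions and remainder bounds for Pinsker's theorem can be found in [1,2,13]. In those problems the linear risk always lies within the factor 1.25 of the minimax risk [4]. The same factor holds for a single linear functional [3]. For arbitrary operators, Juditsky and Nemirovski [11] proved that linear estimators are minimax up to a logarithmic factor, and remarked that a result as strong as Pinsker's is unlikely in this generality. Pathak, Wainwright and Xiao [12] determined the risk on an ellipsoid up to an absolute constant.

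The goal of this paper is to determine it up to the factor $1+o(1)$. We do so at all small noise levels if the risk decreases regularly, and at almost all of them otherwise. In the regular case, the nonlinearity needed for a given accuracy is confined to a bounded number of linear statistics and one quadratic statistic. The quadratic statistic measures how much of the ellipsoid has been spent on the well observed directions. It thereby tells the statistician how large the other coordinates can be, and in general it cannot be dispensed with.

Several known ideas enter the proofs. The lower bounds use Pinsker's Gaussian priors [13], the van Trees inequality [8] and the method of hardest subproblems [3,4]. Estimated energies have been used for adaptation since the work of Stein and of Efroimovich and Pinsker [5]. Polynomial estimators of low degree are studied in [14] as a model of efficient computation. Our choice of a nearly empty range of scales is the usual device of concentration-compactness arguments.

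We work in the general model

$$Y_j=\langle a_j,\theta\rangle+\epsilon\zeta_j,\quad j=1,2,\dots,\qquad \theta\in\Theta,\quad\|\theta\|\le1. \tag{2}$$

Here $(\zeta_j)$ is any centred Gaussian sequence with known covariance. We estimate $L\theta$, where $L:\Theta\to\mathbb U$ is a bounded operator between real separable Hilbert spaces. We call such a collection of data a *problem*. The risk of an estimator $u^*$ at $\theta$ is $E_\theta\|u^*-L\theta\|^2$. To obtain (1), let $\theta$ have Fourier transform $BX$, put $L\theta=x$, and let $Y_j=\int\varphi_jY$ for a dense sequence of test functions.

By Section 2.1, the observations (2) are equivalent to

$$y=\theta+\Sigma^{1/2}\xi,\qquad \Sigma=\epsilon^2\Gamma. \tag{3}$$

Here $\xi$ is white noise and $\Gamma$ is a self-adjoint operator with spectrum in $[0,\infty]$. The value $0$ corresponds to directions observed exactly, and the value $\infty$ to directions not observed at all. We write $\Pi(\cdot)$ for the spectral projections of $\Sigma$, $P_F$ for the orthogonal projection on a subspace $F$, and $\mathrm{Sp}$ for the trace.

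A linear estimator has the form $Ty$, where $T$ is bounded, vanishes on the unobserved directions, and has $\mathrm{Sp}[T\Sigma T^*]<\infty$. For a closed subspace $F$ and $t\ge0$ put

$$\rho_\epsilon(F,t)=\inf_{u^*}\ \sup_{\theta\in F,\ \|\theta\|^2\le t}E_\theta\|u^*-L\theta\|^2,$$

$$\rho^{\rm lin}_\epsilon(F,t)=\inf_T\big\{t\|(L-T)P_F\|^2+\mathrm{Sp}[T\Sigma T^*]\big\}.$$

The minimax risk is $\rho_\epsilon=\rho_\epsilon(\Theta,1)$. The linear minimax risk $\rho^{\rm lin}_\epsilon=\rho^{\rm lin}_\epsilon(\Theta,1)$ is the value of a convex program. We exclude the trivial case $\rho^{\rm lin}_\epsilon=0$.

An estimator is a *polynomial of degree at most $D$* if it is the mean square limit, for every $\theta$, of a sequence of $\mathbb U$-valued polynomials of degree at most $D$ in finitely many linear statistics. The minimax risk among such estimators is denoted by $\rho^{(D)}_\epsilon$.

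Throughout, $C$ stands for positive absolute constants, and $0<\delta\le1/10$.

### 1.2. Main results. Arbitrary operators

Let $F_\kappa$ be the range of $\Pi[0,\kappa]$. Every unit linear functional from $F_\kappa$ is observed with variance at most $\kappa$. For an integer $k\ge1$ define

$$\Psi_\epsilon(k)=\sup\big\{\rho_\epsilon(H,1-t)+\rho^{\rm lin}_\epsilon(F_\kappa,t)\big\}. \tag{4}$$

The supremum is over $0\le t\le1$, $0<\kappa\le k^{-1/2}$, and subspaces $H\perp F_\kappa$ with $\dim H\le k$. The first term is the minimax risk in a Gaussian shift model of dimension at most $k$. The second is a risk of Pinsker's type.

The following assumption involves a number $r\ge1$. It says that dividing the noise level by $r$ reduces the risk substantially.

**D.** There holds $\rho^{\rm lin}_{\epsilon/r}<\delta^2\rho^{\rm lin}_\epsilon$.

**Theorem 1.1.** *For every problem, every $\epsilon>0$ and every $k\ge1$,*

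$$\rho_\epsilon\ge(1-Ck^{-1/10})\,\Psi_\epsilon(k). \tag{5}$$

*There exist integers $k_0,D_0$, depending only on $\delta$ and $r$, such that assumption D implies*

$$|\rho_\epsilon-\Psi_\epsilon(k)|\le C\delta\rho_\epsilon\qquad\text{for all }k\ge k_0. \tag{6}$$

*Moreover, under D there is a polynomial estimator of degree at most $D_0$ whose maximal risk is at most $(1+C\delta)\rho_\epsilon$. It has the form*

$$u^*=\sum_{j=0}^n\binom nj q^j(1-q)^{n-j}\big(g_j(Z)+T_jy\big),\qquad n=\lceil\delta^{-4}\rceil. \tag{7}$$

*Here $Z$ is a vector of at most $k_0$ linear statistics, the $g_j$ are polynomials, and $q$ is a single quadratic statistic.*

When the risk hardly depends on $\epsilon$, linear estimators are nearly minimax. More precisely, Lemma 2.1 gives $\rho_\epsilon\ge3\rho^{\rm lin}_{\epsilon/2}-2\rho^{\rm lin}_\epsilon$. We combine the two regimes by putting

$$\bar\Psi_\epsilon(k)=\max\big\{\Psi_\epsilon(k),\ 3\rho^{\rm lin}_{\epsilon/2}-2\rho^{\rm lin}_\epsilon\big\}.$$

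The next theorem makes no assumption on the problem.

**Theorem 1.2.** *Let $\ell=\delta^{-3}$. There exist integers $k_1,D_1$, depending only on $\delta$, with the following property. For every problem there is a set $\mathcal E\subset(0,\infty)$ such that*

$$\int_{\mathcal E\cap[b,\,be^\ell]}\frac{d\epsilon}{\epsilon}\le\delta\ell\qquad\text{for all }b>0, \tag{8}$$

*and such that, for all $\epsilon\notin\mathcal E$ and $k\ge k_1$,*

$$|\rho_\epsilon-\bar\Psi_\epsilon(k)|\le C\delta\rho_\epsilon,\qquad \rho^{(D_1)}_\epsilon\le(1+C\delta)\rho_\epsilon. \tag{9}$$

A set $\mathcal E$ has *logarithmic density zero* if $\int_{\mathcal E\cap[b,1]}d\epsilon/\epsilon=o(|\ln b|)$ as $b\to0$.

**Corollary 1.3.** *Fix a problem. Let $k_\epsilon\to\infty$ and $D_\epsilon\to\infty$ as $\epsilon\to0$, at any rates.*

*(i) Suppose that*

$$\lim_{r\to\infty}\limsup_{\epsilon\to0}\rho_{\epsilon/r}/\rho_\epsilon=0. \tag{10}$$

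*Then, as $\epsilon\to0$,*

$$\rho_\epsilon=\Psi_\epsilon(k_\epsilon)(1+o(1))=\rho^{(D_\epsilon)}_\epsilon(1+o(1)). \tag{11}$$

*(ii) Without (10), relation (11) holds with $\bar\Psi$ in place of $\Psi$, as $\epsilon\to0$ outside a set of logarithmic density zero.*

Condition (10) involves only the order of the risk. It holds whenever $\rho_\epsilon\asymp\epsilon^\alpha|\ln\epsilon|^{\alpha'}$ with $\alpha>0$. Part (ii) applies to model (1) for every kernel, weight, noise correlation and function $B$.

**Example 1.** In (1), let the kernel have Fourier transform $e^{-a_0|\omega|}$ and let $B(\omega)=e^{b_0|\omega|}$, with $a_0,b_0>0$. Let $\zeta$ be white noise, and let $h$ be bounded below by a positive multiple of a power of $1+|t|$. The two exponential orders are equal, so [7] does not apply. Here $\rho_\epsilon\asymp\epsilon^{2b_0/(a_0+b_0)}$, and (11) holds with no exceptional set.

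**Example 2.** Let $\theta\in R^{N+1}$, $\|\theta\|\le1$. We observe $y_0=\theta_0+\sigma\xi_0$ and $y_i=\theta_i+N^{-1/2}\xi_i$, $1\le i\le N$. The loss is $(\theta_0^*-\theta_0)^2+w\sum_{i\ge1}(\theta_i^*-\theta_i)^2$. Take $\sigma=0.1$ and $w=0.001$. Let $m(s)$ be the minimax risk for estimating $\theta_0$ from $y_0$ when $\theta_0^2\le s$. As $N\to\infty$, the minimax risk tends to

$$\max_{0\le t\le1}\Big\{m(1-t)+\frac{wt}{1+t}\Big\}. \tag{12}$$

Consider now all estimators $Ty+g(Z)$, where $Z$ consists of $o(N)$ linear statistics and $g$ is arbitrary. The lower limit of their maximal risks is strictly larger than (12). Thus the quadratic statistic in (7) cannot be omitted.

**Example 3.** In Example 2 replace the noise variance $N^{-1}$ by $N^{-1/4}$. For every fixed $k>10^4$, the lower limit of $\rho-\Psi(k)$ as $N\to\infty$ is then at least a positive constant independent of $k$. Thus (6) fails if assumption D is simply dropped.

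The examples are verified in Section 2.7.

### 1.3. Main results. Commuting operators

For commuting operators, the statement about polynomials needs neither assumption D nor an exceptional set.

**Theorem 1.4.** *For every $\delta$ there is an integer $D(\delta)$ such that*

$$\rho^{(D(\delta))}_\epsilon\le(1+\delta)\rho_\epsilon$$

*for every $\epsilon>0$ and every problem in which $L^*L$ commutes with the spectral projections of $\Gamma$.*

This covers the sequence model $y_i=x_i+\sigma_i\xi_i$, $\sum b_i^2x_i^2\le1$, with arbitrary variances and arbitrary bounded semi-axes $1/b_i$. In that model degree one gives the factor 1.25 [4]. Theorem 1.4 shows that the factor tends to 1 as the degree grows, uniformly in the dimension, the variances and the semi-axes.

**Remark 1.** We do not know whether Theorem 1.4 holds without commutativity. Theorem 1.2 gives it only outside an exceptional set of noise levels. The integers in Theorems 1.1 and 1.2 are effective but very large, and $D(\delta)$ is obtained by a compactness argument. We give no closed form for the first term in (4). None is known even for a bounded normal mean in dimension one.

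## 2. PROOFS OF THEOREMS

### 2.1. Reduction of the model

Let $\mathbb G$ be the closed span of the pairs $(a_j,\zeta_j)$ in $\Theta\oplus L_2(P)$. Each $g=(g',g'')\in\mathbb G$ defines a linear statistic $Y(g)=\langle g',\theta\rangle+\epsilon g''$. The map $J:g\mapsto g'$ is a contraction. Write its adjoint in polar form, $J^*=WG$, where $G=(JJ^*)^{1/2}$.

For $v\perp\ker G$, the statistic $Y(Wv)$ has mean $\langle Gv,\theta\rangle$ and variance $\epsilon^2(\|v\|^2-\|Gv\|^2)$. These statistics form the observation (3), with $\Gamma=G^{-2}-I$. The orthogonal complement of the range of $W$ is $\ker J$. The corresponding statistics are pure noise independent of (3). By Jensen's inequality they can be averaged out of any estimator.

We omit the index $\epsilon$ when it is fixed. Let $\beta(F,t)$ be the supremum of the Bayes risks of priors on $\{\theta\in F:\|\theta\|^2\le t\}$, and put $\beta=\beta(\Theta,1)$. Clearly $\beta(F,t)\le\rho(F,t)$. We shall use four standard facts.

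**P1.** The risks $\rho$, $\rho^{\rm lin}$, $\rho^{(D)}$ and $\beta$ are nondecreasing in $t$ and in $\Sigma$. Indeed, one can add independent noise to the observation and then average over it. Multiplying both $t$ and $\Sigma$ by $c$ multiplies these risks by $c$. Hence multiplying just one of them by $c\ge1$ increases the risks by at most the factor $c$.

**P2.** Changing $L$ by an operator of norm $\delta$ changes the square root of the risk at $\theta$ by at most $\delta\|\theta\|$.

**P3.** If the laws of the observations are dominated by a probability measure $P_0$ and the target is bounded, the minimax risk is the supremum of the Bayes risks of finitely supported priors. This remains true if a bounded function of the parameter is added to the loss. Indeed, one may restrict to estimators with values in a fixed ball. They form a convex weakly compact subset of $L_2(P_0;\mathbb U)$, on which each risk is convex and lower semicontinuous, so the minimax theorem [15] applies.

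**P4.** Suppose that a subspace reducing $\Sigma$ contains $F$ and is orthogonal to $F'$. Then $\rho(\Theta,s+t)\ge\beta(F,s)+\beta(F',t)$. Indeed, under a product prior the errors of the two posterior means are independent and centred.

### 2.2. Proof of lower bound in Theorem 1.1

We put a least favourable prior on $H$ and an independent, almost Gaussian prior on $F_\kappa$. The point is that on $F_\kappa$ the large eigenvalues of the prior covariance can be cut down at almost no cost. After that, the norm of the Gaussian vector concentrates.

**Lemma 2.1.** *For every problem:*

*(a) $\rho^{\rm lin}\le C\beta$;*

*(b) if $\Sigma\le\kappa I$, then $\beta\ge(1-C\kappa^{1/4})\rho^{\rm lin}$;*

*(c) $\beta\ge3\rho^{\rm lin}_{\epsilon/2}-2\rho^{\rm lin}_\epsilon$.*

*Proof.* We first reduce to finite dimension. Round the spectrum of $\Sigma$ down to powers of a number arbitrarily close to 1, keeping the values $0$ and $\infty$. By P1, it suffices to treat the rounded operator. It has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\gamma_i\in[0,\infty]$.

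Consider the problem on the span of those $e_i$ with $i\le N$ and $\gamma_i>0$, with variances $\min(\gamma_i,N)$. Its Bayes and linear risks do not exceed the original ones. Let $T_N$ be its optimal linear estimator, and extend $M_N=L-T_N$ by zero to the whole space. The $M_N$ are bounded, so a subsequence converges in the weak operator topology to some $M$. Put $T=L-M$. Then $Te_i=0$ whenever $\gamma_i=\infty$. By Fatou's lemma, $\|M\|^2+\sum\gamma_i\|Te_i\|^2$ is at most the limit of the linear risks of the finite problems. These risks therefore tend to $\rho^{\rm lin}$, at both noise levels $\epsilon$ and $\epsilon/2$.

We may thus assume that $\dim\Theta<\infty$ and that $\Sigma$ is a positive definite matrix. The function

$$\mathrm{Sp}[(L-T)S(L-T)^*+T\Sigma T^*]$$

is convex and coercive in $T$, and linear in $S$ on the compact set $\{S\ge0,\ \mathrm{Sp}\,S=1\}$. It has a saddle point with value $\rho^{\rm lin}$; compare [11, Lemma 2.2]. Minimizing first over $T$ gives

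$$\rho^{\rm lin}=\sup_{S>0,\ \mathrm{Sp}\,S=1}\mathrm{Sp}[L(S^{-1}+\Sigma^{-1})^{-1}L^*]. \tag{13}$$

Take $S$ as in (13) and $0<\eta\le1/2$. Put $S_1=(S^{-1}+\eta^{-3}I)^{-1}$ and let $g\sim N(0,S_1)$. Then $E\|g\|\le1$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|g\|\le\eta^3$. Hence $P(\|g\|>1+\eta)\le\eta$.

Let $\psi$ be a smooth function with values in $[0,1]$ and $\|\nabla\psi\|\le2/\eta$, equal to 1 for $\|\theta\|\le1+\eta$ and to 0 for $\|\theta\|\ge1+2\eta$. Consider the prior whose density with respect to $N(0,S_1)$ is proportional to $\psi^2$. Its Fisher information matrix $\mathcal I$ satisfies

$$\langle\mathcal Iv,v\rangle=\frac{E\big(2\partial_v\psi(g)-\psi(g)\langle v,S_1^{-1}g\rangle\big)^2}{E\psi^2(g)}\le\frac{(1+\eta)\langle S_1^{-1}v,v\rangle+16(1+\eta^{-1})\eta^{-2}\|v\|^2}{1-\eta}.$$

Thus $\mathcal I\le(1+4\eta)S^{-1}+C\eta^{-3}I$. By the van Trees inequality [8], the mean square error matrix of any estimator of $\theta$ is at least $(\mathcal I+\Sigma^{-1})^{-1}$. Together with P1 this gives

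$$(1+2\eta)^2\beta\ge\mathrm{Sp}\big[L\big((1+4\eta)S^{-1}+C\eta^{-3}I+\Sigma^{-1}\big)^{-1}L^*\big].$$

For (a), take $\eta=1/2$ and use $I\le S^{-1}$ and (13). For (b), we may assume $\kappa\le1/16$. Take $\eta=\kappa^{1/4}$ and use $\eta^{-3}I\le\eta\Sigma^{-1}$.

For (c), let $(T,S)$ be a saddle point. Put $M=L-T$, $\mu=\|M\|$ and $v=\mathrm{Sp}[T\Sigma T^*]$, so that $\rho^{\rm lin}=\mu^2+v$. The optimality conditions are

$$T\Sigma=MS,\qquad M^*MS=\mu^2S.$$

If $\mu=0$, then $\rho^{\rm lin}=0$ and there is nothing to prove. Otherwise let $f_i$ be orthonormal eigenvectors of $S$ with eigenvalues $c_i>0$, $\sum c_i=1$. The vectors $u_i=Mf_i/\mu$ are orthonormal. With $d_i=c_i\langle\Sigma^{-1}f_i,f_i\rangle$, the optimality conditions give

$$\langle u_i,Lf_i\rangle=\mu(1+d_i)\ge\mu,\qquad v=\mu^2\sum c_id_i.$$

If a random sign is multiplied by $\sqrt d$ and observed in standard normal noise $\xi_0$, its Bayes risk is

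$$e^{-d/2}E\big[1/\cosh(\sqrt d\,\xi_0)\big]\ge e^{-d}. \tag{14}$$

Take the prior $\theta=\sum\pm\sqrt{c_i}f_i$ with independent signs. When bounding the error in $\langle u_i,L\theta\rangle$, reveal all signs except the $i$-th. By (14),

$$\beta\ge\mu^2\sum c_i(1-d_i)=\rho^{\rm lin}_\epsilon-2v.$$

Finally, $\rho^{\rm lin}_{\epsilon/2}\le\mu^2+v/4$, so $2v\le3(\rho^{\rm lin}_\epsilon-\rho^{\rm lin}_{\epsilon/2})$. ∎

Now take $t,\kappa,H$ as in (4). Put $\eta=\kappa^{1/5}\le k^{-1/10}$ and $t'=\eta+(1-\eta)t$. We may assume that $k$ is large, since (5) is trivial otherwise. We have $t'\ge t$ and $\kappa/t'\le\eta^4$. Lemma 2.1(b), applied on $F_\kappa$ after rescaling, gives

$$\beta(F_\kappa,t')\ge(1-C\eta)\rho^{\rm lin}(F_\kappa,t).$$

The model on $H$ is dominated, because $\Sigma\ge\kappa I$ on $F_\kappa^\perp$. By P3 and P1,

$$\beta(H,1-t')=\rho(H,1-t')\ge(1-\eta)\rho(H,1-t).$$

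Now P4 yields (5). Since $\Psi(k)\le2\rho^{\rm lin}\le C\rho$, we also obtain

$$\Psi(k)\le(1+C\delta)\rho\qquad\text{for }k\ge\delta^{-10}. \tag{15}$$

### 2.3. Proof of Theorem 1.1. Upper bound

Assumption D lets us replace the target by one that is observed in noise of finite power. We find a long range of the spectrum of $\Sigma$ that carries almost none of this power. Above this range only finitely many directions matter. Below it, the relevant energy of $\theta$ can be measured accurately, and the measurement selects the estimators for both parts.

We begin with two lemmas. Let $U_\varrho$ be the Ornstein–Uhlenbeck operator, which multiplies the $i$-th Wiener chaos by $\varrho^i$. Nelson's inequality [10, Chapter 5] states that $\|U_\varrho f\|_p\le\|f\|_2$ for $p=1+\varrho^{-2}$. It extends to Hilbert-valued $f$ because $U_\varrho$ is an averaging operator.

**Lemma 2.2.** *Let the parameter $\vartheta$ range over a convex set containing 0. We observe $z(\vartheta)+\xi$ and estimate $L\vartheta$, where $z$ and $L$ are linear and $\|z(\vartheta)\|^2\le\Lambda$. Suppose that some linear estimator has risk at most 4 on this set. Then for every estimator $f$ there is a polynomial $g$, of degree depending only on $\delta$ and $\Lambda$, such that for all $\vartheta$*

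$$E_\vartheta\|g-L\vartheta\|^2\le\min\Big\{\frac C\delta,\ (1+C\delta)E_{\varrho\vartheta}\|f-\varrho L\vartheta\|^2+C\delta\Big\},\qquad\varrho=1-\delta.$$

*Proof.* Let $\bar u$ be the linear estimator and put $\Delta=\|\bar u-L\vartheta\|$. Its error is Gaussian, so $E\Delta^4\le3(E\Delta^2)^2\le48$.

Let $\tilde f$ be the projection of $f$ on the ball with centre $\bar u$ and radius $\delta^{-1/2}$. The error of $\tilde f$ is always at most $\Delta+\delta^{-1/2}$. On the event $\Delta\le\delta^{-1/2}$ it is at most the error of $f$. Hence the risk of $\tilde f$ is at most $C/\delta$, and it exceeds the risk of $f$ by at most $4\delta E\Delta^4$. By Mehler's formula and Jensen's inequality,

$$E_\vartheta\|U_\varrho\tilde f-\varrho L\vartheta\|^2\le E_{\varrho\vartheta}\|\tilde f-\varrho L\vartheta\|^2.$$

Let $\tilde f=\sum f_i$ be the chaos expansion under $\vartheta=0$, and put $e=\sum_{i>D}\varrho^if_i$. Nelson's inequality for $U_{\sqrt\varrho}$ gives

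$$\|e\|_p^2\le\varrho^D\|\tilde f\|_2^2\le C\varrho^D/\delta,\qquad p=1+1/\varrho.$$

The likelihood ratio of $\vartheta$ with respect to 0 has $L_{p/(p-2)}$ norm $\exp\{\|z(\vartheta)\|^2/(p-2)\}\le e^{\Lambda/\delta}$. By Hölder's inequality, $E_\vartheta\|e\|^2\le C\delta^{-1}\varrho^De^{\Lambda/\delta}$. Choose $D$ so that this is at most $\delta^2$, and take $g=\varrho^{-1}\sum_{i\le D}\varrho^if_i$. ∎

Put $n=\lceil\delta^{-4}\rceil$ and, for $0\le j\le n$,

$$b_j(\tau)=\binom nj\tau^j(1-\tau)^{n-j},\qquad t_j=\frac jn+\delta,\qquad s_j=\min\Big\{1,\ 1-\frac jn+\delta\Big\}.$$

Then $s_j+t_j\le1+2\delta$. If $\tau\in[0,1]$ and $|j/n-\tau|\le\delta$, then $\tau\le t_j$ and $1-\tau\le s_j$.

**Lemma 2.3.** *There is $c(\delta)>0$ with the following property. Fix the parameter, and let the target be $L_0\theta_0+L_1\theta_1$. Let $y_0,y_1$ be independent Gaussian observations. Let $q$ be a quadratic polynomial in $y_1$ with mean $\tau\in[0,1]$ and variance at most $c(\delta)$. Suppose that the estimators $u_j=g_j(y_0)+T_jy_1$ satisfy*

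$$E\|g_j(y_0)-L_0\theta_0\|^2+E\|T_jy_1-L_1\theta_1\|^2\le C/\delta \tag{16}$$

*for all $j$, and have risk at most $R\le C$ whenever $|j/n-\tau|\le\delta$. Then $\sum b_j(q)u_j$ has risk at most $R+C\delta$.*

*Proof.* By Chebyshev's inequality, the weights $b_j(\tau)$ with $|j/n-\tau|>\delta$ sum to at most $\delta^2/4$. By convexity and (16), $\sum b_j(\tau)u_j$ has risk at most $R+C\delta$.

Since $\sum b_j\equiv1$, replacing $\tau$ by $q$ adds the term

$$\sum_j\big(b_j(q)-b_j(\tau)\big)\big[(g_j(y_0)-L_0\theta_0)+(T_jy_1-L_1\theta_1)\big]. \tag{17}$$

Nelson's inequality gives $\|q-\tau\|_p\le(p-1)\|q-\tau\|_2$ for $p\ge2$. By Taylor's formula, $\|b_j(q)-b_j(\tau)\|_4\le C_n\sqrt{c(\delta)}$ when $c(\delta)\le1$, with $C_n$ depending only on $n$.

The first error in (17) is independent of $q$. The second is Gaussian, so its $L_4$ norm is at most $C\delta^{-1/2}$. Hence (17) has $L_2$ norm at most $C(n+1)C_n\sqrt{c(\delta)/\delta}$. This is at most $C\delta$ if $c(\delta)$ is small enough. ∎

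We turn to the theorem. Rescale $L$ so that $\rho^{\rm lin}=1$, and put $V=r^2$. By D, there is an operator $T$ with

$$\|L-T\|\le\delta,\qquad\mathrm{Sp}[T\Sigma T^*]\le V. \tag{18}$$

*The spectral gap.* Put $\lambda=c_1/V$, where $c_1<1$ is a small positive number depending only on $\delta$. The intervals $(\lambda\kappa,\kappa]$ with $\kappa=\lambda^ik^{-1/2}$, $0\le i<\lceil V/\delta^2\rceil$, are disjoint. By (18), one of them satisfies

$$\mathrm{Sp}[T\Sigma\Pi(\lambda\kappa,\kappa]T^*]\le\delta^2. \tag{19}$$

Fix this $\kappa$. By (18), $\|T\Pi(V/\delta^2,\infty]\|\le\delta$, and the operator $T'=T\Pi(\kappa,V/\delta^2]$ has squared Hilbert–Schmidt norm at most $V/\kappa$. Let $U$ be the span of the left singular vectors of $T'$ with singular values exceeding $\delta$. Then

$$\dim U\le V/(\kappa\delta^2). \tag{20}$$

Put $L_0=P_UT'$ and $L_1=T\Pi[0,\lambda\kappa]$. We have

$$\|L-L_0-L_1-T\Pi(\lambda\kappa,\kappa]\|\le3\delta. \tag{21}$$

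*The finite-dimensional part.* Divide $(\kappa,V/\delta^2]$ into at most $C\delta^{-1}\ln(V/(\kappa\delta^2))$ intervals $\Delta_l$, each with ratio of endpoints at most $1+\delta$. Put

$$H=\bigoplus_l\Pi(\Delta_l)L_0^*U.$$

By (20), $\dim H$ is at most $k^{1/2}\ln(2k)$ times a constant depending only on $\delta$ and $r$. Choose $k_0\ge\delta^{-10}$ so that this bound is at most $k$ for all $k\ge k_0$. The pair $H$, $F=F_{\lambda\kappa}$ is then admissible in (4). Put $\theta_0=P_H\theta$ and $\theta_1=P_F\theta$. The range of $L_0^*$ lies in $H$, so $L_0\theta=L_0\theta_0$.

Let $\Sigma'$ be obtained from $\Sigma$ by replacing the spectrum in each $\Delta_l$ by the right endpoint. Then $\Sigma\le\Sigma'\le(1+\delta)\Sigma$, and $H$ reduces $\Sigma'$. By adding independent noise to $Z=P_Hy$, we get a vector $y_0\sim N(\theta_0,\Sigma'|_H)$. It is independent of $y_1=P_Fy$.

For the model with covariance $\Sigma'$ and parameter in $H$, such a vector is sufficient. Also $\|(L-L_0)P_H\|\le2\delta$. By P1 and P2, the minimax risk for estimating $L_0\theta_0$ from $y_0$ over $\|\theta_0\|^2\le s_j$ is at most $\rho(H,s_j)+C\delta$. In the same way, the linear minimax risk over the unit ball is less than 4.

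Apply Lemma 2.2 with $\Lambda=1/\kappa$. It gives $U$-valued polynomials $g_j$ whose risks are at most $C/\delta$ on the unit ball and which satisfy

$$E\|g_j(y_0)-L_0\theta_0\|^2\le\rho(H,s_j)+C\delta\qquad\text{if }\|\theta_0\|^2\le s_j. \tag{22}$$

*The linear part.* The operators in this step act on $F$, where $\Sigma\le\lambda\kappa I$ and $\|L-L_1\|\le\delta$. Choose $K_j$, and put $M_j=L_1-K_j$, so that

$$t_j\|M_j\|^2+\mathrm{Sp}[K_j\Sigma K_j^*]\le\rho^{\rm lin}(F,t_j)+C\delta. \tag{23}$$

Then $\|M_j\|^2\le C/\delta$. By (18), $\mathrm{Sp}[M_j\Sigma M_j^*]\le CV$.

We remove the bias along $U$ by putting $T_j=K_j+P_UM_j$. The bias operator becomes $L_1-T_j=(I-P_U)M_j$. By (20), the additional noise has power

$$\mathrm{Sp}[P_UM_j\Sigma M_j^*P_U]\le\dim U\cdot\lambda\kappa\|M_j\|^2\le Cc_1\delta^{-3}\le\delta^2, \tag{24}$$

provided $c_1$ is small. This is the step that needs the spectral gap.

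*The quadratic statistic.* Let $P$ be the spectral projection of $\sum_jM_j^*M_j$ for the interval $(\delta^2,\infty)$. Then $\|M_j(I-P)\|\le\delta$ for all $j$. Also $P\le\delta^{-2}\sum M_j^*M_j$, so $\mathrm{Sp}[P\Sigma P]\le CV\delta^{-6}$. Put

$$q=\|Py_1\|^2-\mathrm{Sp}[P\Sigma P].$$

Its mean is $\tau=\|P\theta_1\|^2\le1-\|\theta_0\|^2$. If $c_1$ is small,

$$\mathrm{Var}\,q=4\langle P\Sigma P\theta_1,\theta_1\rangle+2\,\mathrm{Sp}[(P\Sigma P)^2]\le\lambda\kappa\big(4+2\,\mathrm{Sp}[P\Sigma P]\big)\le Cc_1\delta^{-6}\le c(\delta).$$

*The risk.* The error of $u_j=g_j(y_0)+T_jy_1$ as an estimator of $L_0\theta_0+L_1\theta_1$ is

$$\big(g_j(y_0)-L_0\theta_0\big)-(I-P_U)M_j\theta_1+T_j(y_1-\theta_1).$$

The first term lies in $U$ and the second is orthogonal to $U$. The third is centred and independent of the others. Thus the three mean squares add.

Let $|j/n-\tau|\le\delta$. Then $\|\theta_0\|^2\le s_j$ and $\|M_j\theta_1\|\le\|M_j\|\sqrt{t_j}+\delta$. By (22)–(24), the risk of $u_j$ is at most

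$$\rho(H,s_j)+\rho^{\rm lin}(F,t_j)+C\delta\le\Psi(k)+C\delta.$$

The last inequality follows from P1 and $s_j+t_j\le1+2\delta$. Condition (16) holds for all $j$. By Lemma 2.3, (19) and (21), the estimator

$$T\Pi(\lambda\kappa,\kappa]y+\sum_jb_j(q)u_j$$

of $L\theta$ has risk at most $\Psi(k)+C\delta$ on the whole unit ball. Together with (15) and Lemma 2.1(a), this proves (6).

Finally, take $k=k_0$, average over the added noise, and absorb the first term into the $T_j$. This gives the form (7). The degree is bounded in terms of $n$, $\delta$ and $1/\kappa$, and hence in terms of $\delta$ and $r$. Theorem 1.1 is proved. ∎

### 2.4. Proofs of Theorem 1.2 and Corollary 1.3

A noise level is troublesome only if the risk drops noticeably near it but does not drop much over a long range below it. A monotone function has few such points.

Put $r=2e^\ell$ and $\phi(s)=-\ln\rho^{\rm lin}_{e^{-s}}$. By P1, $\phi$ is continuous and nondecreasing. Call $s$ *exceptional* if

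$$\phi(s+\ln2)-\phi(s)>\delta\qquad\text{and}\qquad\phi(s+\ln r)-\phi(s)\le2\ln(1/\delta).$$

Let $\mathcal E$ be the corresponding set of values $\epsilon=e^{-s}$. If $s_0$ is exceptional, then

$$\int_{s_0}^{s_0+\ell}\big(\phi(s+\ln2)-\phi(s)\big)\,ds\le\ln2\,\big(\phi(s_0+\ln r)-\phi(s_0)\big)\le2\ln(1/\delta).$$

So the exceptional points of $[s_0,s_0+\ell]$ have measure at most $2\delta^{-1}\ln(1/\delta)\le\delta\ell$. In a given interval of length $\ell$, let $s_0$ tend to the infimum of its exceptional points. This proves (8).

Take for $k_1,D_1$ the integers $k_0,D_0$ corresponding to this $r$. By (15) and Lemma 2.1(c), $\bar\Psi_\epsilon(k)\le(1+C\delta)\rho_\epsilon$ for all $\epsilon$ and all $k\ge k_1$.

Let $\epsilon\notin\mathcal E$. If D holds, (9) follows from Theorem 1.1. Otherwise $\rho^{\rm lin}_{\epsilon/2}\ge(1-\delta)\rho^{\rm lin}_\epsilon$. Then both $\bar\Psi_\epsilon(k)$ and $\rho_\epsilon$ are at least $(1-3\delta)\rho^{\rm lin}_\epsilon$, and (9) follows again. This proves Theorem 1.2.

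By Lemma 2.1(a), condition (10) implies that for each $\delta$, assumption D holds with some fixed $r$ for all small $\epsilon$. This gives part (i) of the corollary.

For part (ii), fix $\eta>0$. Consider the noise levels at which either relative error in (11), with $\bar\Psi$ in place of $\Psi$, exceeds $\eta$. By Theorem 1.2, this set has upper logarithmic density at most $\delta$ for every small $\delta$. Hence it has density zero. Letting $\eta$ decrease to 0 sufficiently slowly as $\epsilon\to0$ gives a single exceptional set of density zero. ∎

### 2.5. Proof of Theorem 1.4. Lower bound

Without assumption D there can be large blocks of coordinates that are too noisy to estimate individually, although their total energy is partly observable. We show that each such block acts as one additional Gaussian observation.

Rescale so that $\rho^{\rm lin}=1$. By the polar decomposition we may assume that $\mathbb U=\Theta$ and $L\ge0$. Round the spectrum of $L$ down to multiples of $\delta$, and that of $\Sigma$ up to powers of $1+\delta$. By P1 and P2, the risks $\rho$ and $\rho^{(D)}$, $D\ge1$, change by at most $C\delta$. The rounded operators have a common eigenbasis $(e_i)$. We thus observe $y_i=\theta_i+\sqrt{\gamma_i}\,\xi_i$ and estimate $(l_i\theta_i)$.

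The linear risk is now less than 2. So there is $T$ with $\|L-T\|^2\le2$ and $\sum\gamma_i\|Te_i\|^2\le2$. Since $\|Te_i\|\ge l_i-\sqrt2$, we get

$$\sum_{l_i>3}\gamma_i\le2,\qquad l_i\le\sqrt2+\sqrt{2/\gamma_i}. \tag{25}$$

Consider any sequence of such rounded problems, indexed by $\nu$. We shall find a subsequence and an integer $D$ for which

$$\limsup_{\nu\to\infty}\big(\rho^{(D)}-\rho\big)\le C\delta. \tag{26}$$

Arguing by contradiction, one then obtains a single $D$ with $\rho^{(D)}\le\rho+C\delta$ for all these problems. By Lemma 2.1(a), this proves the theorem after renaming $\delta$.

Divide the indices into finitely many classes: the classes $\{i:l_i=m\delta\}$ with $0\le m\delta\le3$, and a last class $\{i:l_i>3\}$. Let $v_{m,\nu}(\kappa)$ be the sum of $\gamma_i^2$ over the indices of class $m$ with $\gamma_i\le\kappa$. Pass to a subsequence along which $v_{m,\nu}(\kappa)\to v_m(\kappa)\in[0,\infty]$ for $\kappa=1,1/2,1/3,\dots$. Put $v_m=\lim_{\kappa\to0}v_m(\kappa)$. By (25), $v_m=0$ for the last class. Choose $\kappa_\nu\to0$ so slowly that $v_{m,\nu}(\kappa_\nu)\to v_m$ for all $m$.

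Take $\eta>0$ with $\sqrt\eta\le\delta^5$ and $4\sqrt\eta+2\eta\le c(\delta)$. Fix $\kappa$ so that $\sum_{v_m<\infty}(v_m(\kappa)-v_m)<\eta$. We split the coordinates into three groups.

- The *head* consists of the coordinates with $\gamma_i>\kappa$. Its parameter and observation are denoted by $\theta_*$ and $y_*$.
- For each class with $v_m>0$ there is a *block* $I_m$. It consists of the indices of this class with $\gamma_i\le\kappa_\nu$ if $v_m<\infty$, and with $\gamma_i\le\kappa$ if $v_m=\infty$.
- The remaining coordinates form the *tail*. For large $\nu$, the sum of $\gamma_i^2$ over the tail is at most $\eta$.

Let $\Theta_0$ be spanned by the head and the blocks, and $\Theta_1$ by the tail.

Introduce an auxiliary problem with parameter $\vartheta=(\theta_*,(w_m))$, where there is one number $w_m\ge0$ for each block. Put $|\vartheta|=\|\theta_*\|^2+\sum w_m$. We observe $y_*$ and, for each block with $v_m<\infty$, an independent variable $Z_m\sim N(w_m,2v_m)$. Define

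$$R(s)=\inf_f\sup_{|\vartheta|\le s}\Big\{E_\vartheta\|f-L\theta_*\|^2+\sum_m(m\delta)^2w_m\Big\},\qquad 0\le s\le1.$$

Note that $R(s)\le C$. We claim that

$$\beta(\Theta_0,s)\ge R(s)-o(1),\qquad\nu\to\infty. \tag{27}$$

By P3, there is a finitely supported prior for $\vartheta$ whose Bayes risk is $R(s)-o(1)$. Put $I'_m=I_m$ if $v_m<\infty$. If $v_m=\infty$, choose a finite set $I'_m\subset I_m$ on which $\gamma_i\le\kappa_\nu$, with $\sum_{I'_m}\gamma_i^2\to\infty$. Write $v'_m=\sum_{I'_m}\gamma_i^2$. Given $\vartheta$, set

$$\theta_i=\pm\gamma_i\sqrt{w_m/v'_m},\qquad i\in I'_m,$$

with independent signs, and set the other coordinates of the block to zero. The block has energy exactly $w_m$.

The signal-to-noise ratios $d_i=w_m\gamma_i/v'_m$ tend to zero uniformly. By (14), the Bayes risk on the block is at least $(1-o(1))(m\delta)^2Ew_m$, even if $\vartheta$ is revealed.

It remains to find how much the block tells us about $w_m$. Its likelihood ratio with respect to $w_m=0$ is

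$$\Lambda_m=\prod_{i\in I'_m}e^{-d_i/2}\cosh(\sqrt{d_i}\,\xi_i),\qquad\text{where}\quad\sum d_i^2=w_m^2/v'_m.$$

If $v_m=\infty$, then $E_0\Lambda_m^2=\prod\cosh d_i\to1$. Hence $E_0|\Lambda_m-1|\to0$.

Let $v_m<\infty$. Under $w_m=0$, the statistic $Q_m=\sum_{I_m}(y_i^2-\gamma_i)$ has a continuous law, which tends to $N(0,2v_m)$. Let $\tilde Q_m$ be its quantile transform to this normal law. Then $\tilde Q_m-Q_m\to0$ in probability. Using $|\ln\cosh u-u^2/2+u^4/12|\le Cu^6$ and $\max d_i\to0$, we obtain

$$\ln\Lambda_m=\frac{w_m\tilde Q_m}{2v_m}-\frac{w_m^2}{4v_m}+o_P(1),$$

uniformly in $w_m\in[0,1]$.

Let $\tilde\Lambda_m$ be the exponential of the first two terms. It is the likelihood ratio of a model in which $\tilde Q_m\sim N(w_m,2v_m)$ is sufficient. The variables $\tilde\Lambda_m$ are uniformly integrable, so

$$E_0|\Lambda_m-\tilde\Lambda_m|=2E_0(\tilde\Lambda_m-\Lambda_m)_+\to0$$

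uniformly in $w_m$.

Thus, up to $o(1)$ in total variation, the blocks carry the same information about $\vartheta$ as the $Z_m$. By (25), the target $L\theta_*$ is bounded uniformly in $\nu$. Hence its Bayes risks in the two models differ by $o(1)$. This proves (27).

On the tail we have $\gamma_i\le\delta^5$, and $t_j\ge\delta$. By (27), Lemma 2.1(b), P4 and P1, for large $\nu$ and all $j$,

$$R(s_j)+\rho^{\rm lin}(\Theta_1,t_j)\le\rho(\Theta,1+2\delta)+C\delta\le\rho+C\delta. \tag{28}$$

### 2.6. Proof of Theorem 1.4. Upper bound

Lemma 2.2 applies to the auxiliary problem on the convex set $\{|\vartheta|\le1\}$, with $\Lambda=1/\kappa+\sum_{0<v_m<\infty}1/(2v_m)$. This number does not depend on $\nu$. Replacing $\vartheta$ by $(1-\delta)\vartheta$ changes $\sum(m\delta)^2w_m$ by at most $9\delta$. We obtain polynomials $g_j(y_*,Z)$, of degree bounded independently of $\nu$, whose risks are at most $C/\delta$ for $|\vartheta|\le1$ and which satisfy

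$$E_\vartheta\|g_j-L\theta_*\|^2+\sum_m(m\delta)^2w_m\le R(s_j)+C\delta\qquad\text{if }|\vartheta|\le s_j. \tag{29}$$

In the actual problem put $w_m=\sum_{I_m}\theta_i^2$, and substitute $Q_m$ for $Z_m$. We check that this changes the risks by $o(1)$, uniformly on the unit ball.

The function $z\mapsto E_{\theta_*}\|g_j(y_*,z)-L\theta_*\|^2$ is a nonnegative polynomial of bounded degree in a fixed number of variables. Its integral against the product of the laws $N(0,2v_m)$ is at most $C/\delta$. Hence its coefficients are bounded uniformly in $\nu$ and $\theta_*$. Furthermore,

$$Q_m-w_m=2\sum_{I_m}\theta_i\sqrt{\gamma_i}\,\xi_i+\sum_{I_m}\gamma_i(\xi_i^2-1).$$

The first sum is Gaussian with variance at most $4\kappa_\nu$. The second converges to $N(0,2v_m)$ together with all its moments. The $Q_m$ and $y_*$ are independent, so the assertion follows.

Estimate the head by $g_j(y_*,Q)$ and the blocks by zero. Estimate the tail by a $\Theta_1$-valued linear estimator that is optimal within $\delta$ for the squared radius $t_j$. Call the result $u_j$. Condition (16) holds for large $\nu$.

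Let $q$ be the sum of $y_i^2-\gamma_i$ over the tail. Its mean is $\tau=\|P_{\Theta_1}\theta\|^2$, and its variance is at most $4\sqrt\eta+2\eta\le c(\delta)$. If $|j/n-\tau|\le\delta$, then by (28) and (29) the risk of $u_j$ is at most $\rho+C\delta$ for large $\nu$. By Lemma 2.3, the polynomial $\sum b_j(q)u_j$ has risk at most $\rho+C\delta$ on the unit ball. Its degree is bounded independently of $\nu$. This proves (26) and Theorem 1.4. ∎

### 2.7. Verification of the examples

*Example 1.* Define $W$ by $e^{-(a_0+b_0)W}=\epsilon$. The projection estimator on the band $[-W,W]$ has risk at most

$$e^{-2b_0W}+\epsilon^2\|h\|^2\int_{-W}^We^{2a_0|\omega|}\,d\omega=O(e^{-2b_0W}).$$

For the lower bound, take the two signals $\pm x$ with $X(\omega)=e^{-b_0W}\psi(|\omega|-W)$. Here $\psi\ne0$ is a fixed small smooth function supported in $(0,1)$. Both signals lie in the ellipsoid, and $\|(a*x)/h\|=O(\epsilon)$. By (14), the minimax risk is at least a constant times $e^{-2b_0W}$.

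*Example 2.* The unbiased estimator has risk $\sigma^2+w$, and the minimax risk is at least $m(1)$. So for each $\delta$, assumption D holds with $r$ independent of $N$.

Fix $k>10^4$, so that $\kappa<\sigma^2$ in (4). If $\kappa\ge1/N$, then $F_\kappa$ is spanned by the last $N$ coordinates, and the supremum over $H$ and $t$ equals (12). If $\kappa<1/N$, that supremum is at most $m(1)+wk/N$. Theorem 1.1 now gives the limit (12).

Let $t^*$ maximize (12), and let $\pi$ be a symmetric least favourable prior for $m(1-t^*)$. The van Trees inequality gives $m(1)>0.9\sigma^2$. Hence $m(1-t^*)\ge m(1)-w>0.8\sigma^2$. By the formula in (14), a symmetric two-point prior has Bayes risk at most $\sigma^2\sup_d de^{-d/2}=2\sigma^2/e<0.8\sigma^2$. So $\pi$ is not concentrated at the endpoints, and $\bar t=1-E_\pi\theta_0^2>t^*$.

Consider an estimator $Ty+g(Z)$. Let $F\subset R^N$ be the subspace annihilated by the statistics $Z$. It has codimension $o(N)$. Draw $\theta_0$ from $\pi$, and draw the remaining coordinates uniformly from the sphere in $F$ of squared radius $1-\theta_0^2$.

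The estimator is the sum of a linear function of $P_Fy$ and a function of the other observations. Given $\theta_0$ and those observations, the pair $(P_F\theta,P_Fy)$ is centred. The average risk therefore splits into two terms. One is at least the Bayes risk of $\pi$, and the other is at least the linear Bayes risk on $F$. Their sum is at least $m(1-t^*)+w\bar t/(1+\bar t)-o(1)$, whose limit exceeds (12).

*Example 3.* As above, $\Psi(k)\to\max_t\{m(1-t)+wt\}$. Define $t^*$, $\pi$ and $\bar t$ for this maximum. The same argument gives $\bar t>t^*$. Draw $\theta_0$ from $\pi$, and put $\theta_i=\pm\sqrt{(1-\theta_0^2)/N}$ with independent signs.

The sum of the squared noise variances of these $N$ coordinates is $N^{1/2}\to\infty$. By the computation in Section 2.5 for $v_m=\infty$, they carry no information about $\theta_0$ in the limit, and they contribute $w\bar t-o(1)$ to the Bayes risk. Hence $\liminf(\rho-\Psi(k))\ge w(\bar t-t^*)>0$.

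## REFERENCES

[1] T. Allard, Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441 (2025).

[2] E. Belitser and B. Levit, On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** (1995) 259–273.

[3] D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238–270.

[4] D.L. Donoho, R.C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** (1990) 1416–1437.

[5] S.Yu. Efroimovich and M.S. Pinsker, A learning algorithm for nonparametric filtering. *Autom. Remote Control* **45** (1984) 1434–1440.

[6] M.S. Ermakov, Asymptotically minimax and Bayes estimation in a deconvolution problem. *Inverse Problems* **19** (2003) 1339–1359.

[7] M. Ermakov, Minimax and Bayes estimation in deconvolution problem. *ESAIM: PS* **12** (2008) 327–344.

[8] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59–79.

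[9] G.K. Golubev and R.Z. Khasminskii, A statistical approach to the Cauchy problem for the Laplace equation. *IMS Lecture Notes Monogr. Ser.* **36** (2001) 419–433.

[10] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

[11] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** (2018) 1603–1629; arXiv:1602.01355.

[12] R. Pathak, M.J. Wainwright and L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* **52** (2024).

[13] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** (1980) 120–133.

[14] T. Schramm and A.S. Wein, Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** (2022) 1833–1858.

[15] M. Sion, On general minimax theorems. *Pacific J. Math.* **8** (1958) 171–176.
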